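\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\vx{{\mathbf x}}
\def\vz{{\mathbf z}}
\def\vs{{\mathbf s}}
\def\vv{{\mathbf v}}
\def\ve{{\mathbf e}}
\def\fZ{{\mathcal Z}}
\def\fB{{\mathcal B}}
\def\fM{{\mathcal M}}
\def\fO{{\mathcal O}}
\def\BR{{\mathbb R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Averaging Two Weighted-Sum Minimizers Solves\\ Convex Simple Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, Chen, Xu and Zhang that weak optimal solutions of convex simple bilevel problems can be found at the single-level first-order rates, up to a logarithmic factor. We approximately minimize weighted sums of the two objectives, and then average two of the resulting points whose weights are adjacent on a dyadic grid. The analysis amounts to adding two inequalities. It uses only convexity, so the same argument covers smooth and Lipschitz problems. It also lowers the overhead from $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$ and needs projections only onto the original domain.
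\end{abstract}

\section{Introduction}

We consider the simple bilevel problem
\begin{equation}\label{eq:bio}
\min_{\vx\in\fZ} f(\vx)\quad\text{s.t.}\quad \vx\in\argmin_{\vz\in\fZ} g(\vz),
\end{equation}
with convex objectives $f,g$ and a compact convex domain $\fZ\subseteq\BR^n$ of diameter $D$. Fix a solution $\vx^*$, and write $f^*=f(\vx^*)$ and $g^*=g(\vx^*)$. A point $\hat\vx\in\fZ$ is an $(\epsilon_f,\epsilon_g)$-\emph{weak optimal solution} if
\[
f(\hat\vx)-f^*\le\epsilon_f,\qquad g(\hat\vx)-g^*\le\epsilon_g .
\]
It is an \emph{absolute optimal solution} if also $f(\hat\vx)-f^*\ge-\epsilon_f$.

Zhang, Chen, Xu and Zhang \cite{zhang2024} showed that zero-respecting first-order methods cannot in general find absolute optimal solutions. Their main theorem \cite[Theorems 5.3 and 5.4, Corollary 5.1]{zhang2024} is that weak optimal solutions can be found in
\begin{enumerate}
\item $\tilde\fO\big(\max\{C_f^2/\epsilon_f^2,\,C_g^2/\epsilon_g^2\}\,D^2\big)$ iterations if $f,g$ have Lipschitz constants $C_f,C_g$;
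\item $\tilde\fO\big(\max\{\sqrt{L_f/\epsilon_f},\,\sqrt{L_g/\epsilon_g}\}\,D\big)$ iterations if $f,g$ have smoothness constants $L_f,L_g$.
\end{enumerate}
Here $\tilde\fO$ hides a factor of order $\log(1/\epsilon_f)$, and apart from this factor both rates are optimal. Their method, FC-BiO, searches for the smallest root of the value function of a parametric minimax problem. In the smooth case, evaluating that function takes a special accelerated method for minimax problems.

We prove these complexity bounds through a different algorithm, which only minimizes weighted sums of $f$ and $g$. The idea is as follows. Shift the objectives so that $f^*=g^*=0$. An $\epsilon$-minimizer of $g+\mu f$ satisfies $g+\mu f\le\epsilon$. Since $g\ge0$, an $\epsilon$-minimizer of $g+\frac{\mu}{2}f$ satisfies $g+\mu f\le2\epsilon$. If we can average these two points so that their values of $g$ average to a number in $[2\epsilon,3\epsilon]$, then convexity gives $g\le3\epsilon$ and $f\le0$ at the averaged point. The weight $\mu$ therefore has to be located only within a factor of two, and a binary search over its exponent does this.

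Our contributions are the following.
\begin{itemize}
\item We derive both rates from one elementary reduction to single-level minimization (Lemma~\ref{lem:main}). The only outside results used are the textbook rates of the subgradient and accelerated gradient methods. The whole proof of the main theorem is Appendix~\ref{app:main}.
\item The reduction uses $\fO(\log\log(1/\epsilon_f))$ single-level solves. To our knowledge, this overhead is new for smooth problems without further assumptions.
\end{itemize}
For completeness we also reprove the negative results of \cite{zhang2024} with standard chain functions (Theorems~\ref{thm:hard} and~\ref{thm:lb}). The upper bounds do not depend on them.

\section{Related work}

Throughout this section $\epsilon_f=\epsilon_g=\epsilon$.

\paragraph{Prior results on Lipschitz problems}
Iterative regularization \cite{kaushik2021} and online learning \cite{shen2023} gave the rates $\fO(\epsilon^{-4})$ and $\fO(\epsilon^{-3})$ before the $\tilde\fO(\epsilon^{-2})$ rate of \cite{zhang2024}. Once $g^*$ has been estimated, Polyak's switching subgradient method \cite{polyak1967} also applies, with a short classical analysis and no logarithmic factor (Appendix~\ref{app:constants}). That analysis does not give an accelerated rate, so the smooth case is where a simpler proof is needed.

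\paragraph{Prior results on smooth problems}
The accelerated methods of \cite{samadi2023,cao2024} need $\fO(1/\epsilon)$ iterations unless $g$ satisfies an error bound. Song, Shi and Jiang \cite{song2026} analyze the weighted sum $g+\mu f$ with fixed $\mu$. For general convex $f$ and no error bound they obtain $\tilde\fO(1/\epsilon)$, which they report as the best known rate for regularization methods.

The known $\tilde\fO(\epsilon^{-1/2})$ bounds come from searching for the level $f^*$. Wang, Shi and Jiang \cite{wang2024} introduced this approach, using proximal access to the sublevel sets of $f$. Jiang, Shi, Song and Wang \cite{jiang2024} replace that access by an inner Lagrangian dual solver and allow composite objectives. The bound for their bisection method has a factor $\log^3(1/\epsilon)$. For general functional constraints, Deng, Lan and Lin \cite{deng2024} give a single-loop accelerated method when the optimal value is known. When it is unknown they combine root finding with a bundle-level method, at an overhead that is either logarithmic or dependent on a Lagrange multiplier. Problem~(\ref{eq:bio}) need not have a multiplier.

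\paragraph{Comparison with FC-BiO}
The proof in \cite{zhang2024} relaxes Problem~(\ref{eq:bio}) using an estimate $\hat g^*$ of $g^*$, identifies the relaxed optimal value as the smallest root of $t\mapsto\min_{\fZ}\max\{f-t,\,g-\hat g^*\}$, and analyzes an inexact bisection on $t$. The maximum is nonsmooth even when $f$ and $g$ are smooth. The proof therefore calls on Nesterov's minimax acceleration \cite[Section 2.3]{nesterov2018}, and separately shows how to compute each step by projecting onto $\fZ$ and onto its intersection with a hyperplane. None of these ingredients appears below, because a weighted sum of smooth functions is already smooth. We do keep the initialization of \cite{wang2024,zhang2024}, which solves the lower-level problem first.

\paragraph{Comparison with Lagrangian relaxation}
Our tools have precedents. Searching over a multiplier and mixing the two bracketing solutions is a familiar device, used for example by Jain and Vazirani \cite{jain2001}. Multiplier bisection appears in first-order methods in \cite{xu2020,usmanova2021}. Coarsely chosen weights are used in bicriteria approximation \cite{halffmann2017}, and bisection on an exponent yields double logarithms in \cite{hassin1992,carmon2022}. What we add is the observation that, for Problem~(\ref{eq:bio}), the inequality $g\ge g^*$ allows mixing across a constant ratio of weights, with every subproblem solved to the same accuracy however small the weight of $f$ is.

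\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\vx_{[i]}$ for the $i$-th coordinate of $\vx$, $\fB(\mathbf 0,R)$ for the closed ball of radius $R$, and $\Pi_\fZ$ for the projection onto $\fZ$. The origin is placed at the initial point, so $\vx_0=\mathbf 0\in\fZ$. An oracle call returns the values and one subgradient each of $f$ and $g$ at a point. The assumptions are those of \cite{zhang2024}, and the first is always in force.

\begin{asm}\label{asm:base}
The functions $f,g:\BR^n\to\BR$ are convex, and $\fZ$ is a compact convex set of diameter $D>0$.
\end{asm}

\begin{asm}[$(L_f,L_g)$-smooth problems]\label{asm:smooth}
The gradients of $f$ and $g$ are Lipschitz with constants $L_f,L_g>0$.
\end{asm}

\begin{asm}[$(C_f,C_g)$-Lipschitz problems]\label{asm:lip}
On $\fZ$, the functions $f$ and $g$ are Lipschitz with constants $C_f,C_g>0$. As usual, these constants also bound the norms of the subgradients returned at points of $\fZ$.
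\end{asm}

\begin{dfn}[zero-respecting algorithm]
An algorithm with test points $\vx_0,\vx_1,\dots$ is zero-respecting if a coordinate of $\vx_{k+1}$ can be nonzero only when it is nonzero in some subgradient returned at $\vx_0,\dots,\vx_k$.
\end{dfn}

\section{Absolute optimal solutions are out of reach}\label{sec:hard}

The next theorem explains why the goal is a weak optimal solution. It covers Theorems 4.1 and 4.2 of \cite{zhang2024} with a single instance.

\begin{thm}\label{thm:hard}
For every $T\ge1$ there is an instance of Problem~(\ref{eq:bio}) on $\fB(\mathbf 0,1)$, both $(1,1)$-smooth and $(1,1)$-Lipschitz, on which every zero-respecting algorithm satisfies
\[
f(\vx_k)=f(\vx_0)=f^*-\tfrac14,\qquad 0\le k\le T .
\]
\end{thm}

As in \cite{zhang2024}, the function $f$ depends only on coordinates that the gradients of $g$ cannot reach in $T$ steps. The proof is in Appendix~\ref{app:hard}.

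\section{Near-optimal rates for weak optimal solutions}\label{sec:weak}

\subsection{Lower complexity bounds}

When one objective is zero, Problem~(\ref{eq:bio}) is a single-level problem. This gives the benchmarks of \cite[Theorems 5.1 and 5.2]{zhang2024}.

\begin{thm}\label{thm:lb}
Suppose that a zero-respecting algorithm has an $(\epsilon_f,\epsilon_g)$-weak optimal solution among $\vx_0,\dots,\vx_T$ for every $(L_f,L_g)$-smooth problem on $\fB(\mathbf 0,R)\subset\BR^{T+1}$. Then
\[
T+1\ge\frac{R}{\sqrt8}\max\Big\{\sqrt{L_f/\epsilon_f},\,\sqrt{L_g/\epsilon_g}\Big\}.
\]
If it does so for every $(C_f,C_g)$-Lipschitz problem on this ball and every subgradient oracle, then
\[
T+1\ge R^2\max\big\{C_f^2/\epsilon_f^2,\,C_g^2/\epsilon_g^2\big\}.
\]
\end{thm}

\subsection{The proposed algorithm}

\paragraph{Weighted sums}
Let $\fM$ be any single-level subroutine that, given a convex function $h$, returns a point $\fM(h)\in\fZ$ with
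\begin{equation}\label{eq:M}
h(\fM(h))\le\min_{\fZ}h+1 .
\end{equation}
We apply it to $3g/\epsilon_g$ and to a few of the functions
\[
h_j=\frac{3g}{\epsilon_g}+2^{-j}\,\frac{f}{\epsilon_f},\qquad j=0,1,2,\dots
\]

\paragraph{Search and averaging}
Algorithm~\ref{alg:main} finds two adjacent indices whose points have values of $g$ on opposite sides of a threshold $\tau$, and averages those points. The values need not be monotone in $j$, since any crossing will do. Like FC-BiO, the algorithm uses a lower bound $\ell\le f^*$. One is always available after line~1, namely $\ell=u-D\|\vs\|$ for any subgradient $\vs$ of $f$ at $\hat\vx_g$.

\begin{algorithm}[ht]
\caption{Weighted-sum search with averaging}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Accuracies $\epsilon_f,\epsilon_g>0$, a lower bound $\ell\le f^*$, a subroutine $\fM$ satisfying (\ref{eq:M}).
\STATE Set $\hat\vx_g=\fM(3g/\epsilon_g)$, $u=f(\hat\vx_g)$ and $\tau=g(\hat\vx_g)+2\epsilon_g/3$.
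\STATE Let $N$ be the least positive integer with $2^{N-1}\epsilon_f\ge u-\ell$. Set $\vz_N=\hat\vx_g$ and $(a,b)=(0,N)$.
\STATE Set $\vz_0=\fM(h_0)$. If $g(\vz_0)\le\tau$, \textbf{return} $\hat\vx=\vz_0$.
\WHILE{$b-a>1$}
\STATE Set $j=\lfloor(a+b)/2\rfloor$ and $\vz_j=\fM(h_j)$.
\STATE If $g(\vz_j)>\tau$, set $a=j$. Otherwise set $b=j$.
\ENDWHILE
\RETURN $\hat\vx=\theta\vz_a+(1-\theta)\vz_b$, where $\theta$ solves $\theta g(\vz_a)+(1-\theta)g(\vz_b)=\tau$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:main}
Under Assumption~\ref{asm:base}, Algorithm~\ref{alg:main} returns an $(\epsilon_f,\epsilon_g)$-weak optimal solution of Problem~(\ref{eq:bio}) after at most $2+\lceil\log_2N\rceil$ calls to $\fM$.
\end{lem}

If $u-\ell>\epsilon_f/2$, then $N=\big\lceil\log_2\frac{u-\ell}{\epsilon_f/2}\big\rceil$, which is the number of subproblems that FC-BiO solves. Otherwise $N=1$.

\subsection{Subroutines and total complexity}

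Each run of $\fM$ starts at $\vx_0$. An iteration consists of one oracle call and one projection onto $\fZ$. Outside these iterations, Algorithm~\ref{alg:main} calls the oracle once at each output of $\fM$.

\paragraph{Lipschitz setting}
Here $\fM$ is the projected subgradient method.

\begin{lem}[{\cite[Theorem 3.2]{bubeck2015}}]\label{lem:sgm}
Let $h$ be convex, with oracle subgradients of norm at most $C$ on $\fZ$. After $K\ge1$ projected subgradient steps of size $D/(C\sqrt K)$, the average $\bar\vx$ of the $K$ query points satisfies $h(\bar\vx)-\min_\fZ h\le CD/\sqrt K$.
\end{lem}

\begin{thm}[Lipschitz setting]\label{thm:lip}
Under Assumptions~\ref{asm:base} and~\ref{asm:lip}, Algorithm~\ref{alg:main} finds an $(\epsilon_f,\epsilon_g)$-weak optimal solution in at most
\[
\big(2+\lceil\log_2N\rceil\big)\left\lceil\Big(\frac{C_f}{\epsilon_f}+\frac{3C_g}{\epsilon_g}\Big)^2D^2\right\rceil
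\]
iterations, initialization included.
\end{thm}

\paragraph{Smooth setting}
Here $\fM$ is the projected accelerated gradient method, that is, FISTA with the indicator of $\fZ$ as its nonsmooth term.

\begin{lem}[{\cite[Theorem 10.34]{beck2017}}]\label{lem:agm}
Let $h$ be convex with $L$-Lipschitz gradient. After $K\ge1$ iterations with step size $1/L$, the projected accelerated gradient method returns $\vx_K\in\fZ$ with $h(\vx_K)-\min_\fZ h\le 2LD^2/(K+1)^2$.
\end{lem}

\begin{thm}[Smooth setting]\label{thm:smooth}
Under Assumptions~\ref{asm:base} and~\ref{asm:smooth}, Algorithm~\ref{alg:main} finds an $(\epsilon_f,\epsilon_g)$-weak optimal solution in at most
\[
\big(2+\lceil\log_2N\rceil\big)\left\lceil\sqrt{\frac{2L_f}{\epsilon_f}+\frac{6L_g}{\epsilon_g}}\;D\right\rceil
\]
iterations, initialization included.
\end{thm}

Theorems~\ref{thm:lip} and~\ref{thm:smooth} give the two rates of \cite{zhang2024} for all $\epsilon_f,\epsilon_g>0$, with the factor $N$ replaced by $2+\lceil\log_2N\rceil$. Appendix~\ref{app:constants} compares the explicit constants.

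\begin{remark}
On $\fZ=\fB(\mathbf 0,R)$ a projection only rescales its argument, so every point formed by Algorithm~\ref{alg:main} is a linear combination of earlier subgradients. The algorithm is thus zero-respecting on such domains, and it matches Theorem~\ref{thm:lb} up to a doubly logarithmic factor.
\end{remark}

\section{Conclusion and future work}

The near-optimal rates for convex simple bilevel problems follow from the single-level rates by a binary search and one convex combination. Two limitations remain. We do not know whether the factor $\log\log(1/\epsilon_f)$ is necessary for smooth problems. The averaging step also relies on having a single lower-level objective, and we have not treated deeper hierarchies.

\begin{thebibliography}{99}
\bibitem{xu2020}
Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
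\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

\subsection{A quadratic chain}

Let $E_k\subseteq\BR^n$ be the span of the first $k$ coordinate vectors, with $E_0=\{\mathbf 0\}$. We use a variant of Nesterov's chain \cite[Section 2.1.2]{nesterov2018}:
\begin{equation}\label{eq:chain}
q_R(\vx)=\frac18\bigg[\Big(\frac{R}{\sqrt n}-\vx_{[1]}\Big)^2+\sum_{i=1}^{n-1}\big(\vx_{[i]}-\vx_{[i+1]}\big)^2\bigg].
\end{equation}
It is convex and $1$-smooth, because
\[
0\le\vv^\top\nabla^2q_R\,\vv=\frac14\Big[\vv_{[1]}^2+\sum_{i=1}^{n-1}(\vv_{[i]}-\vv_{[i+1]})^2\Big]\le\|\vv\|^2 .
\]
Its unique minimizer is $(R/\sqrt n)\mathbf 1$, which has norm $R$ and value $0$. If $k<n$ and $\vx\in E_k$, then $\nabla q_R(\vx)\in E_{k+1}$.

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Take $n=2T$, $g=q_1/2$ and, as in \cite{zhang2024}, $f(\vx)=\frac12\sum_{i>T}\vx_{[i]}^2$. Then $\vx^*=\mathbf 1/\sqrt n$ and $f^*=1/4$. Both functions are $1$-smooth. On the unit ball, $\|\nabla f(\vx)\|\le1$ and $\|\nabla g(\vx)\|\le\|\vx-\vx^*\|/2\le1$. Since $\nabla f$ vanishes on $E_T$, induction gives $\vx_k\in E_k$ for all $k\le T$. Hence $f(\vx_k)=0$ for these $k$.
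\end{proof}

\section{Proofs for Section~\ref{sec:weak}}

\subsection{Proof of Theorem~\ref{thm:lb}}

\begin{proof}
These are the classical arguments of \cite[Sections 2.1.2 and 3.2.1]{nesterov2018}. Let $n=T+1$, and let $(f,g)$ be $(h,0)$ or $(0,h)$. A weak optimal solution must minimize $h$ over $\fZ$ to accuracy $\epsilon_f$ in the first case and $\epsilon_g$ in the second.

For smooth problems take $h=Lq_R$, with $L=L_f$ or $L_g$ respectively. By induction $\vx_k\in E_k$, so the last coordinate of $\vx_k$ is zero for $k\le T$. The $n$ differences in (\ref{eq:chain}) then sum to $R/\sqrt n$, and the Cauchy--Schwarz inequality gives $h(\vx_k)-\min_\fZ h\ge LR^2/(8n^2)$.

For Lipschitz problems take $h(\vx)=C\max_i\vx_{[i]}$, with $C=C_f$ or $C_g$ respectively. Let the oracle return $C\ve_i$ for the least maximizing index $i$. On $E_k$ this index is at most $k+1$, so again $\vx_k\in E_k$, and $h(\vx_k)\ge0$ for $k\le T$. On the other hand, $\min_\fZ h\le h(-R\mathbf 1/\sqrt n)=-CR/\sqrt n$.

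Comparing these gaps with $\epsilon_f$ and $\epsilon_g$ proves both bounds.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:main} and Theorems~\ref{thm:lip} and~\ref{thm:smooth}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Put $F=(f-f^*)/\epsilon_f$ and $G=3(g-g^*)/\epsilon_g$, so that $G\ge0$ on $\fZ$. We must show $F(\hat\vx)\le1$ and $G(\hat\vx)\le3$. Since $F(\vx^*)=G(\vx^*)=0$, comparison with $\vx^*$ in (\ref{eq:M}) gives $G(\vz_N)\le1$ and
\begin{equation}\label{eq:one}
G(\vz_j)+2^{-j}F(\vz_j)\le1\qquad\text{for every computed $\vz_j$ with $j<N$.}
\end{equation}
In these units the threshold $\tau$ is $t=G(\vz_N)+2\in[2,3]$.

If the algorithm returns in line~3, then $G(\vz_0)\le t\le3$, and $F(\vz_0)\le1$ by (\ref{eq:one}).

Otherwise $G(\vz_a)>t\ge G(\vz_b)$ holds before the loop and is preserved by it. The loop ends with $b=a+1$ after at most $\lceil\log_2N\rceil$ rounds. This gives the count of calls and shows that $\theta\in[0,1)$, so $\hat\vx\in\fZ$. Both final points satisfy
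\begin{equation}\label{eq:two}
G(\vz)+2^{-a}F(\vz)\le2,\qquad \vz\in\{\vz_a,\vz_b\}.
\end{equation}
For $\vz_a$ this is weaker than (\ref{eq:one}). For $\vz_b$ with $b<N$, double (\ref{eq:one}) and use $G\le2G$. For $b=N$, use $G(\vz_N)\le1$ and $F(\vz_N)\le(u-\ell)/\epsilon_f\le2^{N-1}=2^a$.

Add the two inequalities (\ref{eq:two}) with weights $\theta$ and $1-\theta$. Since $\theta G(\vz_a)+(1-\theta)G(\vz_b)=t$, convexity of $F$ and $G$ gives
\[
2^{-a}F(\hat\vx)\le2-t\le0,\qquad G(\hat\vx)\le t\le3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lip} and~\ref{thm:smooth}]
Each function passed to $\fM$ has the form $3g/\epsilon_g+\mu f/\epsilon_f$ with $0\le\mu\le1$, and is convex. Under Assumption~\ref{asm:lip} its oracle subgradients have norm at most $C=C_f/\epsilon_f+3C_g/\epsilon_g$, so $\lceil C^2D^2\rceil$ iterations ensure (\ref{eq:M}) by Lemma~\ref{lem:sgm}. Under Assumption~\ref{asm:smooth} it is $L$-smooth with $L=L_f/\epsilon_f+3L_g/\epsilon_g$, so $\lceil\sqrt{2L}\,D\rceil$ iterations ensure (\ref{eq:M}) by Lemma~\ref{lem:agm}. Now apply Lemma~\ref{lem:main}.
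\end{proof}

\section{Comparison of explicit constants}\label{app:constants}

This appendix is not needed for the rates. For $\epsilon_f=\epsilon_g=\epsilon$, Theorems 5.3 and 5.4 of \cite{zhang2024} give explicit iteration counts that exclude initialization and ignore rounding to integers. We compare on the same terms. Our $\hat\vx_g$ is an admissible initialization for FC-BiO, and every lower bound $\ell$ admissible there satisfies $\ell\le f^*$, so both methods can be run with the same $N$.

\paragraph{Smooth setting}
With $L=\max\{L_f,L_g\}$, the count in \cite{zhang2024} is $ND\sqrt{12L/\epsilon}$. Ours is at most $(1+\lceil\log_2N\rceil)D\sqrt{8L/\epsilon}$, which is smaller for every $N\ge1$.

\paragraph{Lipschitz setting}
With $C=\max\{C_f,C_g\}$, the count in \cite{zhang2024} is $4NC^2D^2/\epsilon^2$. Ours is at most $16(1+\lceil\log_2N\rceil)C^2D^2/\epsilon^2$. This is at most four times as large for every $N$, and no larger once $N\ge24$.

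The constant $4$ can be kept, and the factor $N$ dropped, by Polyak's switching method \cite{polyak1967}, whose standard analysis we recall. Call $k$ \emph{productive} if $g(\vx_k)\le g(\hat\vx_g)+\epsilon/2$. Let $\vs_k$ be the oracle subgradient at $\vx_k$ of $f$ if $k$ is productive, and of $g$ otherwise. Set $\vx_{k+1}=\Pi_\fZ\big(\vx_k-\frac{\epsilon}{2C^2}\vs_k\big)$ for $0\le k<K$, where $K\ge4C^2D^2/\epsilon^2$.

Suppose that no productive $k<K$ has $f(\vx_k)\le f^*+\epsilon/2$. Then convexity gives $\langle\vs_k,\vx_k-\vx^*\rangle>\epsilon/2$ at every step, and so
\[
\|\vx_{k+1}-\vx^*\|^2<\|\vx_k-\vx^*\|^2-\frac{\epsilon^2}{4C^2}.
\]
Summing yields $\|\vx_K-\vx^*\|^2<0$, a contradiction. Hence a productive iterate exists, and the one with the least value of $f$ is an $(\epsilon,\epsilon)$-weak optimal solution.

\end{document}
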